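# Trading Rank for Accuracy in Residual Compression: Near-Tight Competitive Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

| Online rank $R$, against offline rank $r=8$ | 8 | 12 | 16 | 32 |
|---|---|---|---|---|
| Truncated SVD with error feedback | $T^2$ | $T$ | $T$ | $T$ |
| Best online protocol, up to logarithms | $T$ | $T^{4/5}$ | $T^{2/3}$ | $T^{2/5}$ |

*Table 1: Worst-case ratio of online to offline squared error over $T$ steps. Setting: large $T$, large matrices, exact factors, input fixed in advance.*

## Abstract

Residual compression maintains a remote copy of a changing activation matrix by sending one compressed update per step. At its highest compression ratios, CompactFusion (Luo et al., 2025) uses low-rank updates with error feedback, and it gains more from extra rank than from a more accurate factorization. We determine how much extra rank can buy in the worst case.

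We compare an online sender of rank-$R$ additive updates with the best rank-$r$ updates chosen in hindsight, in total squared error over $T$ steps. The matrix sequence is arbitrary but fixed in advance, and factors are sent exactly. For every $R\ge r$, we give a randomized protocol with competitive ratio $O(T^{2r/(R+r)}\log^2T)$, with no restriction on the sender's computation. Every protocol has ratio $\Omega(T^{2r/(R+r)}/\log T)$ once $T$ is large in terms of $R/r$ and both dimensions are at least $8RT(1+\ln T)$.

In those dimensions, error feedback with an exact truncated SVD has ratio $\Theta(T^2)$ at $R=r$ and $\Theta(T)$ at every fixed $R/r>1$. Its worst case can therefore be improved polynomially at every fixed rank ratio, and we identify the exponent of the best improvement.

## 1 Introduction

Parallel diffusion inference exchanges large activation matrices at every denoising step. CompactFusion [1] reduces this traffic by compressing the difference between the current activation and the receiver's copy. It reaches 100× compression with low-rank updates. Its authors observe that the residuals have high rank, and they respond by raising the message rank from 8 to 32 at lower precision.

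Existing theory does not say what this extra rank is worth. The analysis in [1] treats the compressor as a contraction, as is usual for error feedback [2, 3, 4]. Tight results are known in that model [5], and for bit-limited gradient descent [6]. Three gaps remain for low-rank updates. **(1)** A contraction bound scales with the size of the residuals, even when they could be sent with no error. **(2)** It does not compare the feedback rule with other ways of spending the same rank. **(3)** Bit-counting lower bounds do not constrain messages with real-valued factors.

We therefore ask: **how close can an online sender of rank $R$ come to the best rank-$r$ updates for the same activations?** For sequences fixed in advance and exact factors, we prove three results.

- **Every unit of rank improves the exponent.** A randomized protocol attains ratio $O(T^{2r/(R+r)}\log^2T)$ for all $R\ge r$, in all dimensions (Theorem 3.3). The receiver is unchanged. The sender distorts its messages on purpose, so that one later correction repairs several of them. In general it must solve a nonconvex least-squares problem.
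- **The exponent is optimal.** For large horizons and dimensions, every randomized protocol has ratio $\Omega(T^{2r/(R+r)}/\log T)$ (Theorem 4.1).
- **Greedy error feedback stalls at exponent one.** In large dimensions, the rule of [1] with an exact SVD has ratio at least $rT/(4R)$ (Proposition 4.2).

The closest earlier work concerns different objectives. Sahu et al. [7] argued that gradient sparsification should be judged by its total error over time. Yi and Zhang [8] introduced competitive online tracking, in which the error is capped and the number of messages is minimized. Woodruff and Zhou [9] bound the movement of a near-optimal low-rank approximation of a stream. Here only the updates have low rank. Giving the online algorithm more resources than its comparator goes back to Sleator and Tarjan [10]. We know of no earlier competitive bound for the problem studied here.

## 2 Preliminaries on Low-Rank Residual Compression

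We write $\|\cdot\|$ for the Frobenius norm and $[X]_k$ for a best rank-$k$ approximation of $X$. Ties are broken by a fixed rule. All implied constants are absolute unless stated otherwise.

**Problem Formulation.** A sender observes $A_1,\dots,A_T\in\mathbb R^{n\times m}$ in order, where $T\ge2$. A warmup step gives both sides $\tilde A_0=A_0$. At step $t$, a *rank-$R$ protocol* sends a matrix of rank at most $R$, chosen from $A_0,\dots,A_t$ and private randomness. The receiver adds it to $\tilde A_{t-1}$ to obtain $\tilde A_t$. For integers $R\ge r\ge1$, the benchmark is

$$
\mathrm{OPT}=\min\Big\{\sum_{t=1}^T\|A_t-B_t\|^2:\ B_0=A_0,\ \operatorname{rank}(B_t-B_{t-1})\le r\Big\}.
$$

The *competitive ratio* is the least $\kappa$ such that $\mathbb E\sum_t\|A_t-\tilde A_t\|^2\le\kappa\,\mathrm{OPT}$ for every sequence. Throughout,

$$
\rho=T^{2r/(R+r)}.
$$

**Assumptions.** The protocol knows $r$, $R$ and $T$. The sequence does not depend on the protocol's random choices. We make no assumption on its size, spectrum or smoothness.

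**Baseline.** With an exact SVD as the compressor, the error-feedback recursion of [1] becomes the *greedy rule*

$$
\tilde A_t=\tilde A_{t-1}+[A_t-\tilde A_{t-1}]_R. \tag{1}
$$

## 3 Method

The protocol has three layers: a stable estimator (Section 3.1), a hierarchy of corrections (Section 3.2), and a way to merge corrections (Section 3.3). The proofs are in Appendix B.

### 3.1 Stabilizing Low-Rank Estimates with Half Feedback

For a block of steps $I=(s,s']$, let $\Delta_IA=A_{s'}-A_s$. A *tracker* runs over consecutive blocks $I_1,I_2,\dots$. It starts from $W_0=0$ and computes

$$
M_j=\big[\Delta_{I_j}A+\tfrac12W_{j-1}\big]_{r|I_j|},\qquad W_j=W_{j-1}+\Delta_{I_j}A-M_j. \tag{2}
$$

It stores the whole accumulated error but feeds back only half. Damped feedback was used for quantized SGD by Wu et al. [11].

**Proposition 3.1 (Half Feedback).** Sending the estimates (2) for blocks of length one is a deterministic rank-$r$ protocol with competitive ratio $O(T)$.

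**Limitation:** The squared errors of successive estimates can still add up over the whole run.

### 3.2 Correcting Drift Across Time Scales

A tracker with longer blocks makes fewer estimates and drifts less, but its estimates arrive late. We combine several trackers by a schedule modeled on the logarithmic method and its worst-case version [12, 13], and on dyadic lazy updates [14].

Fix periods $1=\tau_0,\tau_1,\dots,\tau_{q+1}$, each dividing the next. Draw $\zeta$ uniformly from $\{0,\dots,\tau_{q+1}-1\}$ and put $A_t=A_0$ for $t<0$. Starting at time $-\zeta$, cut time into *level-$\ell$ blocks* of length $\tau_\ell$. Blocks of level $q+1$ are called *epochs*.

1. For each $\ell\le q$, run a tracker over the level-$\ell$ blocks, restarting it in each parent block. Call its estimates $M_I$.
2. Send each level-0 estimate at once.
3. When a block $I$ of level $1\le\ell\le q$ ends, form the correction
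$$J_I=M_I-\sum_{I'\text{ child of }I}M_{I'}.$$
It has rank at most $2r\tau_\ell$. Send its SVD terms over the next $\tau_\ell$ steps, $2r$ per step.

**Proposition 3.2 (Hierarchical Correction).** With $\tau_\ell=\lceil T^{1/(q+1)}\rceil^\ell$, this protocol has rank $(2q+1)r$ and competitive ratio $O((q+1)^2T^{1/(q+1)})$.

**Limitation:** A level costs $2r$ units of rank, and any smaller remainder goes unused. In particular, the hierarchy gains nothing for $r<R<3r$.

### 3.3 Using Every Unit of Rank via Piggybacking

Suppose the sender owes the receiver a matrix $ax^\top$, which we call a *debt*, and is about to send an estimate $uv^\top$. It sends $u(v-\alpha x)^\top$ instead. Later it learns that a better estimate is $u(v+z)^\top$. The single rank-one message

$$
(u+a/\alpha)(\alpha x+z)^\top=u(\alpha x+z)^\top+ax^\top+az^\top/\alpha
$$

now repairs the estimate and pays the debt, leaving only the error $az^\top/\alpha$. The price is a temporary error about $\alpha$ times the debt.

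The merged message can itself be held as a debt and merged again. We let the debt grow geometrically and pay it when its squared norm has been amplified by about $\rho$. A small amount of spare rank then supports an extra, shorter level of the hierarchy. Lemma B.3 extends the identity to errors in both factors, with no condition on the singular values. Appendix B.5 gives the full protocol.

**Theorem 3.3 (Upper Bound).** For all $R\ge r\ge1$, $T\ge2$ and $n,m$, there is a randomized rank-$R$ protocol with competitive ratio $O(\rho\log^2T)$.

## 4 Lower Bounds

### 4.1 Main Result

**Theorem 4.1 (Lower Bound).** Suppose $\rho\ge e^{11}(1+\ln T)$ and $\min(n,m)\ge8RT(1+\ln T)$. Then every randomized rank-$R$ protocol has competitive ratio at least

$$
\frac{e^{-11}\rho}{1+2\ln T}.
$$

Appendix C contains the proof. In the hard sequence, $r$ large rank-one components appear at each step, and both factors of each component are revealed with increasing precision. The offline sender transmits the final factors immediately.

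Section 3.3 shows that one message can serve many components, so it is not enough to count corrections. We use a capped log-determinant of the error, with rows and columns weighted by age. This is in the spirit of the entropy arguments behind data-rate theorems in control [15].

### 4.2 Comparison with Greedy Error Feedback

**Proposition 4.2 (Greedy Rule).** Suppose $\min(n,m)\ge R+rT$. The competitive ratio $\kappa$ of (1) satisfies

$$
\frac{(T-1)^2}{15}\le\kappa\le4T^2\quad\text{if }R=r,
\qquad
\frac{rT}{4R}\le\kappa\le8\,\frac{R+r}{R-r}\,T+2\quad\text{if }R>r.
$$

Appendix D contains the proof. In the second example, a few oscillating directions occupy the whole budget while small persistent errors pile up. This resembles the failure of Most Requests First in broadcast scheduling [16].

## 5 Conclusion

For fixed sequences, exact factors, and large horizons and dimensions, the best competitive ratio of rank-$R$ residual compression against offline rank $r$ is $T^{2r/(R+r)}$ up to logarithmic factors. Greedy error feedback misses this by a polynomial factor at every fixed $R/r$. The optimal exponent is reached by changing only the sender.

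## A Limitations

First, the results are worst-case and asymptotic, and the two main bounds differ by a factor $O(\log^3T)$. They do not predict image quality at 28 steps. We report no experiments.

Second, the upper bounds do not cover quantized factors, or activations that react to earlier compression errors. Theorem 4.1 does apply in both settings. Quantized factors still give a rank-$R$ message, and a fixed sequence is the case $f_t\equiv A_t$ of the model in [1].

Third, Propositions 3.1 and 3.2 need only truncated SVDs, but we claim no efficient implementation of Theorem 3.3. Proposition 4.2 concerns the exact SVD, which [1] approximates by subspace iteration.

## B Error Analysis for the Protocol

### B.1 Definitions

Fix an optimal sequence $B$ and put $N_t=A_t-B_t$. Set $B_t=A_0$ for $t<0$. For the analysis only, set $A_t=B_t=B_T$ for $t>T$, which changes no message up to time $T$. Then $N_t=0$ outside $[1,T]$.

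For an estimate $M_I$, let $D_I=M_I-\Delta_IB$. We write $x\lesssim y$ for $x=O(y)$.

### B.2 Analysis of Half Feedback

We analyze a slightly more general tracker. At block $j$ it has a set of *candidates*, each consisting of a matrix $M$ and a penalty $\pi\ge0$. It selects a candidate $(M_j,\pi_j)$ minimizing

$$
\|\Delta_{I_j}A+\tfrac12W_{j-1}-M\|^2+\pi,
$$

and updates $W_j$ as in (2). Rule (2) is the case with zero penalties and all matrices of rank at most $r|I_j|$.

**Lemma B.1.** Let $I_j=(t_{j-1},t_j]$, and suppose $\Delta_{I_j}B$ is a candidate with penalty $\pi_j^*$. Then $D_j=M_j-\Delta_{I_j}B$ satisfies

$$
\sup_j\Big\|\sum_{i\le j}D_i\Big\|^2+\sum_j\big(\|D_j\|^2+\pi_j\big)\lesssim\sum_{j\ge0}\|N_{t_j}\|^2+\sum_j\pi_j^*.
$$

*Proof.* Put $F_j=W_j-N_{t_j}$ and $\nu_j=2N_{t_j}-N_{t_{j-1}}$. Then $F_0=-N_{t_0}$, $F_j=F_{j-1}-D_j$, and

$$
\Delta_{I_j}A+\tfrac12W_{j-1}-\Delta_{I_j}B=\tfrac12(F_{j-1}+\nu_j).
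$$

Comparing the selected candidate with $\Delta_{I_j}B$ gives

$$
\|D_j\|^2-\langle F_{j-1}+\nu_j,D_j\rangle+\pi_j\le\pi_j^*.
$$

Hence

$$
\begin{aligned}
\|F_j\|^2-\|F_{j-1}\|^2&=\|D_j\|^2-2\langle F_{j-1},D_j\rangle\\
&\le-\|D_j\|^2+2\langle\nu_j,D_j\rangle+2(\pi_j^*-\pi_j)\\
&\le-\tfrac12\|D_j\|^2+2\|\nu_j\|^2+2(\pi_j^*-\pi_j).
\end{aligned}
$$

Sum over $j$ and use $\sum_{i\le j}D_i=F_0-F_j$. ∎

*Proof of Proposition 3.1.* We have $\tilde A_t-A_t=\sum_{i\le t}D_i-N_t$. By Lemma B.1, its squared norm is $O(\mathrm{OPT})$ at each of the $T$ steps. ∎

### B.3 Analysis of the Hierarchy

A block $(s,s']$ is *complete* at times $t\ge s'$. Define:

- $G_t$, the sum of $D_I$ over the level-$q$ blocks in complete epochs;
- $P_{\ell,t}$, the sum of $D_I$ over the complete level-$\ell$ blocks whose parent is incomplete;
- $Q_{\ell,t}$, the unsent part of the latest level-$\ell$ correction.

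The corrections telescope, and the blocks counted in $G_t$ and the $P_{\ell,t}$ partition $(-\zeta,t]$. Therefore

$$
\tilde A_t-A_t=G_t+\sum_{\ell=0}^qP_{\ell,t}-\sum_{\ell=1}^qQ_{\ell,t}-N_t. \tag{3}
$$

All estimates for blocks ending by time 0 vanish, so no message is due before step 1.

Let $S_\ell$ be the sum of $\|N_t\|^2$ over the endpoints of level-$\ell$ blocks. The random shift gives

$$
\mathbb ES_\ell=\mathrm{OPT}/\tau_\ell. \tag{4}
$$

Suppose $\tau_{\ell+1}/\tau_\ell\le\beta$ for all $\ell$. A run of the level-$\ell$ tracker lasts $\tau_{\ell+1}$ steps, and each endpoint belongs to at most two runs. Lemma B.1 gives

$$
\sum_t\|P_{\ell,t}\|^2\lesssim\tau_{\ell+1}S_\ell.
$$

Next, $J_I=D_I-\sum_{I'\text{ child of }I}D_{I'}$. Its unsent part has norm at most $\|J_I\|$ and is present for $\tau_\ell$ steps. So

$$
\sum_t\|Q_{\ell,t}\|^2\le\tau_\ell\sum_{I\text{ of level }\ell}\|J_I\|^2\lesssim\tau_\ell(S_\ell+S_{\ell-1}).
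$$

By (4), both bounds have expectation $O(\beta\,\mathrm{OPT})$. Cauchy–Schwarz over the terms of (3) yields

$$
\mathbb E\sum_{t=1}^T\|\tilde A_t-A_t-G_t\|^2\lesssim(q+1)^2\beta\,\mathrm{OPT}. \tag{5}
$$

*Proof of Proposition 3.2.* Here $\beta=\lceil T^{1/(q+1)}\rceil$ and $\tau_{q+1}\ge T$, so at most one epoch is complete by time $T$. Thus $\|G_t\|^2\lesssim S_q$, and $T\,\mathbb ES_q\le\beta\,\mathrm{OPT}$. Combine this with (5). ∎

### B.4 Two-Sided Piggybacking

We first show that nearby low-rank matrices have nearby factors, in a weighted sense that needs no spectral gap.

**Lemma B.2.** Let $M$ and $M^*$ have rank at most $k$. Write the SVD of $M$ as $\sum_{i=1}^k\sigma_iu_iv_i^\top$, with $u_i=v_i=0$ and $\sigma_i=0$ for $i>\min(n,m)$. There are vectors $y_i,z_i$ with $\|y_i\|\le2$ such that

$$
M^*=\sum_i(u_i+y_i)(\sigma_iv_i+z_i)^\top,\qquad
\sum_i\big(\sigma_i^2\|y_i\|^2+\|z_i\|^2\big)\le8\|M-M^*\|^2.
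$$

*Proof.* Take $y_i=z_i=0$ on the padding. We may then assume $k\le\min(n,m)$ and $M=U\Sigma V^\top$, where $U,V$ have orthonormal columns.

Choose a $k$-dimensional space containing the columns of $M^*$. By polar decomposition, it has an orthonormal basis $\hat U$ for which $K=\hat U^\top U$ is symmetric and $0\preceq K\preceq I$. Then

$$
(\hat U-U)^\top(\hat U-U)=2(I-K)\preceq2(I-K^2)=2U^\top(I-\hat U\hat U^\top)U.
$$

It follows that

$$
\|(\hat U-U)\Sigma\|^2\le2\|(I-\hat U\hat U^\top)M\|^2\le2\|M-M^*\|^2.
$$

Let $y_i$ be the columns of $\hat U-U$. Let $z_i^\top$ be the rows of $\hat U^\top(M^*-\hat U\Sigma V^\top)$. These vectors give the required factorization. The last matrix has norm at most $(1+\sqrt2)\|M-M^*\|$, and $2+(1+\sqrt2)^2<8$. ∎

For a random matrix, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma B.3 (Merging).** Let $g$ divide $k$, let $\mu\ge1$, and let $\Gamma$ have rank at most $2k$. Fixed matrices $m_i=\sigma_iu_iv_i^\top$, $1\le i\le k$, arrive in order, with $\sigma_i\ge0$ and $\|u_i\|,\|v_i\|\le1$. A randomized rule replaces each $m_i$ on arrival by a matrix $m_i'$ of rank at most one, with the following properties.

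**(a)** For every fixed set $\mathcal I$ of indices,

$$
\Big\|\sum_{i\in\mathcal I}(m_i'-m_i)\Big\|_{\rm rms}\le(1+\mu/2)\|\Gamma\|.
$$

**(b)** Fix any vectors $y_i,z_i$, which the rule need not know. Put $\hat m_i=(u_i+y_i)(\sigma_iv_i+z_i)^\top$ and $p=\sum_i(\sigma_i^2\|y_i\|^2+\|z_i\|^2)$. Then

$$
\Gamma+\sum_i(\hat m_i-m_i')=\Gamma'+L,
$$

where

$$
\operatorname{rank}\Gamma'\le2k+2k/g,\qquad\operatorname{rank}L\le2k,\qquad\mathbb EL=0,\qquad\|L\|\le12\sqrt{gp}/\mu.
$$

*Proof.* Put $\alpha=\mu/(8\sqrt g)$. Write the SVD of $\Gamma$ as $\sum_{i=1}^{2k}\gamma_ia_iw_i^\top$, with $a_i=w_i=0$ when $\gamma_i=0$. Assign terms $i$ and $i'=k+i$ to index $i$.

Draw a uniform sign $\varepsilon$. Split $\{1,\dots,k\}$ into groups of size $g$, and independently *mark* one uniform index in each group. Call $i$ *large* if $\sigma_i>\alpha\gamma_{i'}$, and *small* otherwise. Set

$$
m_i'=\begin{cases}
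\big(u_i-\varepsilon\alpha\gamma_{i'}a_{i'}/\sigma_i\big)\big(\sigma_iv_i-\varepsilon\alpha\gamma_iw_i\big)^\top&i\text{ large},\\
\gamma_ia_iw_i^\top&i\text{ small and unmarked},\\
g\,m_i&i\text{ small and marked}.
\end{cases}
$$

*(a)* For large $i$,

$$
m_i'-m_i=-\varepsilon\alpha\gamma_iu_iw_i^\top-\varepsilon\alpha\gamma_{i'}a_{i'}v_i^\top+\frac{\alpha^2\gamma_i\gamma_{i'}}{\sigma_i}a_{i'}w_i^\top.
$$

As $i$ varies, each of these three families is orthogonal. The last coefficient is at most $\alpha\gamma_i$. So the large indices contribute norm at most $3\alpha\|\Gamma\|$.

The small indices contribute a subsum of the SVD of $\Gamma$, which has norm at most $\|\Gamma\|$, together with

$$
\sum_{i\in\mathcal I\text{ small}}(g\mathbf 1_{i\text{ marked}}-1)m_i.
$$

The groups contribute independent centered terms to this sum. Its second moment is therefore at most $g\sum_{i\text{ small}}\sigma_i^2\le g\alpha^2\|\Gamma\|^2$. The total is at most $(1+4\alpha\sqrt g)\|\Gamma\|$, as claimed.

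*(b)* Index $i$ contributes

$$
X_i=\gamma_ia_iw_i^\top+\gamma_{i'}a_{i'}w_{i'}^\top+\hat m_i-m_i'.
$$

For small $i$, this has rank at most 2 if $i$ is unmarked and at most 4 if $i$ is marked.

For large $i$, write $m_i'=u'v'^\top$ and $\hat m_i=\hat u\hat v^\top$ with the displayed factors. Then

$$
\hat u-u'=y_i+\varepsilon\alpha\gamma_{i'}a_{i'}/\sigma_i,\qquad\hat v-v'=z_i+\varepsilon\alpha\gamma_iw_i.
$$

Expanding gives

$$
(\hat u-u')\Big(\hat v+\frac{\varepsilon\sigma_i}{\alpha}w_{i'}\Big)^{\!\top}+\Big(u'+\frac\varepsilon\alpha a_i\Big)(\hat v-v')^\top
=X_i+\frac\varepsilon\alpha\big(\sigma_iy_iw_{i'}^\top+a_iz_i^\top\big).
$$

The left side has rank at most 2. Define

$$
L=-\frac\varepsilon\alpha\sum_{i\text{ large}}\big(\sigma_iy_iw_{i'}^\top+a_iz_i^\top\big),\qquad\Gamma'=\sum_iX_i-L.
$$

There are $k/g$ marked indices, so both rank bounds hold. The set of large indices does not depend on $\varepsilon$, so $\mathbb EL=0$. Orthogonality of the $w_{i'}$ and of the $a_i$ gives $\|L\|\le\sqrt{2p}/\alpha\le12\sqrt{gp}/\mu$. ∎

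### B.5 The Full Protocol

Write $R=(2q+1+2\theta)r$ with an integer $q\ge0$ and $0\le\theta<1$. Then $T=\rho^{q+1+\theta}$. Let $g=\lceil\log_2T\rceil$.

**Easy cases.** If $q\ge g$, Proposition 3.2 with $g-1$ in place of $q$ gives ratio $O(g^2)$.

If $q<g$ and $\rho^\theta<32g$, the same proposition gives $O(\rho x^2g^{1/x})$, where $x=q+1\le g$. This is $O(\rho g^2)$: for $x\le\sqrt g$ both $x^2$ and $g^{1/x}$ are at most $g$, and otherwise $g^{1/x}<3$.

**Parameters.** Now assume $q<g$ and $\rho^\theta\ge32g$. Let $b$ be the least multiple of $g$ that is at least $\rho^\theta$. Set

$$
\tau_\ell=\lceil\rho\rceil^\ell\ \ (\ell\le q),\qquad\tau_{q+1}=b\tau_q,\qquad k=r\tau_{q+1},\qquad\omega=\theta-1/g,\qquad c=\rho^{\omega/2}.
$$

Since $\rho^{1/g}\le2$, we have $c^2\ge\rho^\theta/2$. Consequently,

$$
4\le c\le\sqrt\rho,\qquad b\le4c^2,\qquad4/g\le\omega<1,\qquad T\le\rho\,\tau_{q+1}. \tag{6}
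$$

All ratios of consecutive periods are at most $2\rho$.

Number the epochs from 1. With $\{\cdot\}$ denoting the fractional part, put

$$
\lambda_j=\rho^{\{j\omega\}/2},\qquad\mu_j=\min(c,\sqrt\rho/\lambda_{j-1})\ge1.
$$

Call $j$ a *payment epoch* if $\lfloor j\omega\rfloor>\lfloor(j-1)\omega\rfloor$. In a payment epoch, $\lambda_j=c/\mu_j$. In any other epoch, $\mu_j=c$ and $\lambda_j=c\lambda_{j-1}$.

**Messages.** Run the trackers of Section 3.2, and start with debt $\Gamma_0=0$. In epoch $j$, list the SVD terms of the $b$ level-$q$ estimates in time order, using $r\tau_q$ terms for each. This gives $m_1,\dots,m_k$.

1. *Distort.* Replace each $m_i$ by the $m_i'$ of Lemma B.3, using $\Gamma_{j-1}$, $\mu_j$ and fresh randomness. Each level-$q$ estimate $M_I$ becomes a matrix $M_I'$ of rank at most $r\tau_q$. Use $M_I'$ in place of $M_I$ in the messages of Section 3.2. The trackers themselves keep using $M_I$.

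2. *Refine.* One further tracker runs over the epochs and is never restarted. At the end of epoch $j$, its candidates are the sums $\sum_i\hat m_i$ of Lemma B.3 with $\|y_i\|\le2$, with penalty $p/b$. A minimizer exists because the $y_i$ are bounded and the penalty is coercive in the $z_i$. Call the selected values $\hat M_j$ and $p_j$.

3. *Settle.* Form $\Gamma_j'$ and $L_j$ as in Lemma B.3(b). Issue the *excess* $[\Gamma_j']_{2k/g}$ for delivery. The remainder $\Gamma_j''=\Gamma_j'-[\Gamma_j']_{2k/g}$ has rank at most $2k$.
   - In a payment epoch, issue $\Gamma_j''$ as a *payment* and set $\Gamma_j=L_j$.
   - Otherwise, set $\Gamma_j=\Gamma_j''$ and discard $L_j$.

Since $\Gamma_0=0$, the first epoch is undistorted. So again no message is due before step 1.

**Delivery.** The hierarchy uses rank $(2q+1)r$ per step. The spare rank provides $2\theta k$ rank-one slots per epoch. Use $2k/g$ of them for the previous epoch's excess. Use the other $2\omega k$ for a first-in, first-out queue of payments, each padded to exactly $2k$ SVD terms.

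At most $\omega(j-i)+2$ payments are issued at the ends of epochs $i,\dots,j$. If the queue stays busy over that time, it serves $2\omega k(j-i)$ terms. The backlog is therefore at most $4k$. So at most two payments are pending, and each is delivered within $\lceil2/\omega\rceil\le g$ epochs.

### B.6 Proof of Theorem 3.3

**Refined estimates.** Let $\hat D_j$ be $\hat M_j$ minus the increment of $B$ over epoch $j$. Apply Lemma B.2 to each level-$q$ block $I$ of that epoch. It shows that this increment is a candidate with penalty at most $(8/b)\sum_I\|D_I\|^2$. Lemma B.1, applied at level $q$ and then to the epochs, gives

$$
\sup_j\Big\|\sum_{i\le j}\hat D_i\Big\|^2+\sum_j\big(\|\hat D_j\|^2+p_j/b\big)\lesssim S_{q+1}+S_q/b. \tag{7}
$$

The right side has expectation $2\,\mathrm{OPT}/\tau_{q+1}$.

With $I$ ranging over the level-$q$ blocks of epoch $j$, define

$$
e_j=\Big\|\hat M_j-\sum_IM_I\Big\|+12\sqrt{gp_j},\qquad e_0=0.
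$$

The matrix inside the norm equals $\hat D_j-\sum_ID_I$. Hence (4), (7) and Lemma B.1 give

$$
\mathbb E\sum_je_j^2\lesssim g\,\mathrm{OPT}/\tau_q. \tag{8}
$$

**Size of the debt.** Condition on $\zeta$. All tracker outputs, all $e_j$, and the delivery schedule are then fixed. Put $d_j=\|\Gamma_j\|_{\rm rms}$. Lemma B.3, applied conditionally on earlier epochs, gives

$$
\|\Gamma_j'\|_{\rm rms}\le(2+\mu_j/2)d_{j-1}+e_j,\qquad\|L_j\|\le e_j/\mu_j. \tag{9}
$$

In a payment epoch this implies $d_j/\lambda_j\le e_j/c$. In any other epoch, $2+c/2\le c$ implies

$$
d_j/\lambda_j\le d_{j-1}/\lambda_{j-1}+e_j/\lambda_j.
$$

Let $i$ be 0 or a payment epoch, and let $i^+$ be the next payment epoch. Call $i+1,\dots,i^+$ a *cycle*. It has at most $g$ epochs. Put $\Xi_i=\sum_{l=i}^{i^+}e_l^2$.

For $i\le j<i^+$ we have $\lambda_j\ge c^{j-i}$. By Cauchy–Schwarz,

$$
\frac{d_j}{\lambda_j}\le\frac1c\Big(e_i+\sum_{l=i+1}^jc^{-(l-i-1)}e_l\Big)\le\frac{2\sqrt{\Xi_i}}c.
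$$

Now use $\mu_j\lambda_{j-1}\le\sqrt\rho$, $c\le\sqrt\rho$, (9) and Lemma B.3(a). For every epoch $j$ in the cycle and every fixed set $\mathcal I$ of its indices,

$$
\|\Gamma_{j-1}\|_{\rm rms}^2+\|\Gamma_j'\|_{\rm rms}^2+\Big\|\sum_{l\in\mathcal I}(m_l'-m_l)\Big\|_{\rm rms}^2\lesssim\frac{\rho\,\Xi_i}{c^2}. \tag{10}
$$

**Total error.** Let $O_j$ be the sum of the excess and payment issued in epoch $j$. Let $L_j^\circ$ be its discarded matrix, which is zero in a payment epoch. By construction,

$$
\sum_{I\text{ in epoch }j}M_I'+O_j=\hat M_j+\Gamma_{j-1}-\Gamma_j-L_j^\circ.
$$

Suppose $j$ epochs are complete at time $t$. Summing this identity shows that $G_t$ in (3) is replaced by

$$
\sum_{l\le j}\hat D_l-\sum_{l\le j}L_l^\circ-\Gamma_j.
$$

There are three other changes to (3):

- We add the distortions $M_I'-M_I$ of the complete level-$q$ blocks in the current epoch.
- We subtract the unsent parts of one excess and at most two payments.
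- If $q\ge1$, the bound $\|J_I\|$ on $\|Q_{q,t}\|$ becomes $\|J_I\|+\|M_I'-M_I\|$.

We now bound the expected total squared norm of each kind of term.

*Hierarchy terms.* As in (5), these contribute $O(g^2\rho\,\mathrm{OPT})$.

*Refined estimates.* By (6) and (7), the sums of $\hat D_l$ contribute $O(T\,\mathrm{OPT}/\tau_{q+1})=O(\rho\,\mathrm{OPT})$.

*Discarded matrices.* Given $\zeta$, the $L_l^\circ$ are martingale differences with $\|L_l^\circ\|\le e_l/c$. By (6) and (8), they contribute at most

$$
\frac T{c^2}\,\mathbb E\sum_le_l^2\lesssim g\rho\,\frac b{c^2}\,\mathrm{OPT}\lesssim g\rho\,\mathrm{OPT}.
$$

*The debt and the three other changes.* At each time there are $O(1)$ such terms, and each is bounded by (10) for some cycle. The terms of a cycle are present for $O(g\tau_{q+1})$ steps. Also $\sum_i\Xi_i\le2\sum_le_l^2$. Their contribution is therefore at most a constant times

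$$
g\tau_{q+1}\frac\rho{c^2}\,\mathbb E\sum_le_l^2\lesssim g^2\rho\,\frac b{c^2}\,\mathrm{OPT}\lesssim g^2\rho\,\mathrm{OPT}.
$$

Combining the four bounds proves the theorem. ∎

## C Error Analysis for Arbitrary Protocols

### C.1 The Potential

For $\Lambda>1$, define

$$
\phi(Y)=\ln\det(I+Y^\top Y)-\ln\det(I+Y^\top Y/\Lambda)=\sum_i\ln\frac{1+s_i(Y)^2}{1+s_i(Y)^2/\Lambda}.
$$

Each summand increases from 0 to $\ln\Lambda$ with the singular value $s_i(Y)$. Weyl's inequality gives $s_{i+k}(Y)\le s_i(Y+M)$ whenever $\operatorname{rank}M\le k$. Therefore

$$
\phi(Y)\le\|Y\|^2,\qquad\phi(Y+M)\ge\phi(Y)-\operatorname{rank}(M)\ln\Lambda. \tag{11}
$$

Deleting rows or columns does not increase $\phi$.

**Lemma C.1.** Let $\xi$ be a random unit vector with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I/d$. Let $\gamma>0$. Obtain $Y'$ from a fixed $Y$ by replacing one row $z$ with $z'=\sqrt{1+\gamma}\,z+\sqrt\gamma\,\xi$. Then

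$$
\mathbb E\phi(Y')-\phi(Y)\ge\ln(1+\gamma)-\frac{2\gamma\operatorname{rank}Y}d-\frac{\gamma(\|z\|^2+1)}\Lambda.
$$

The same holds for columns.

*Proof.* Let $Y_-$ consist of the other rows, and put $Q=(I+Y_-^\top Y_-)^{-1}$. By the matrix determinant lemma, the first log-determinant changes by $\ln(1+z'^\top Qz')-\ln(1+z^\top Qz)$.

Let $\xi_1$ be the projection of $\xi$ onto the row space of $Y$. Then $\mathbb E\|\xi_1\|^2\le\operatorname{rank}(Y)/d$. The matrix $Q$ preserves that space and is the identity on its orthogonal complement. With $v=Q^{1/2}z$ and $w=\sqrt{\gamma/(1+\gamma)}\,Q^{1/2}\xi_1$, we obtain

$$
1+z'^\top Qz'+\gamma\|\xi_1\|^2=(1+\gamma)(1+\|v+w\|^2).
$$

The Hessian of $x\mapsto\ln(1+\|x\|^2)$ is at least $-I$, and $\mathbb Ew=0$. So

$$
\mathbb E\ln(1+\|v+w\|^2)\ge\ln(1+\|v\|^2)-\tfrac\gamma2\mathbb E\|\xi_1\|^2.
$$

The logarithm is 1-Lipschitz on $[1,\infty)$. The first log-determinant therefore gains at least $\ln(1+\gamma)-\frac32\gamma\,\mathbb E\|\xi_1\|^2$ in expectation.

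For the second log-determinant, replace $Q$ by $Q_\Lambda=(\Lambda I+Y_-^\top Y_-)^{-1}\preceq I/\Lambda$. Then

$$
\mathbb E\,z'^\top Q_\Lambda z'\le z^\top Q_\Lambda z+\gamma(\|z\|^2+1)/\Lambda.
$$

By Jensen's inequality, it gains at most $\gamma(\|z\|^2+1)/\Lambda$. Subtracting proves the row statement, and transposing proves the column statement. ∎

### C.2 The Hard Sequence

Put

$$
\Lambda=e^{-11}\rho,\qquad h=\lceil T/\Lambda\rceil,\qquad d=\lceil6RT(1+\ln T)\rceil.
$$

The hypotheses give $1+\ln T\le\Lambda\le T$, $h\le\min(T,2T/\Lambda)$ and $rT+d\le\min(n,m)$.

Call the first $rT$ row and column indices *primary*, and the rest *auxiliary*. At each step, $r$ new primary indices are *born*. A primary index has age 0 before birth and age 1 at birth. Its age then rises by one per step until it reaches $h$. Auxiliary indices always have age $h$.

Start from $A_0=0$. In this appendix, $e_i$ denotes a coordinate vector.

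- When $i$ is born, add $He_ie_i^\top$. The constant $H\ge\sqrt T$ is chosen below.
- When its age rises from $a\ge1$ to $a+1$, add $(e_i\xi^\top+\xi'e_i^\top)/\sqrt{a(a+1)}$.

All the vectors $\xi,\xi'$ are independent. Each is uniform on the signed coordinate vectors of the first $d$ auxiliary indices.

**Offline error.** Let $x_i$ and $y_i$ be the sums of all $h-1$ scaled row and column perturbations of index $i$, including any scheduled after time $T$. At the birth of $i$, the comparator sends

$$
H(e_i+y_i/H)(e_i+x_i/H)^\top.
$$

At age $a$, the unrevealed part of $x_i$ has expected squared norm $1/a-1/h$. These values sum to at most $\ln h$, and the same holds for $y_i$.

The remaining error at each step is $H^{-1}\sum_{i\text{ born}}y_ix_i^\top$. It lies in the auxiliary block and has expected squared norm at most $rT/H^2\le r$. Thus

$$
\mathbb E\,\mathrm{OPT}\le rT(1+2\ln T). \tag{12}
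$$

### C.3 Proof of Theorem 4.1

Let $E_t=A_t-\tilde A_t$. Expectations now cover both the sequence and the protocol. Suppose, for a contradiction, that

$$
\mathbb E\sum_{t=1}^T\|E_t\|^2\le rT\Lambda. \tag{13}
$$

Choose an integer $t^*\in(T/2,T]$ with $\mathbb E\|E_{t^*}\|^2\le2r\Lambda$. Put $P=rt^*$, so that $rT\le2P$.

Given the current error $E$, row ages $a_i$ and column ages $a_j'$, define

$$
Y_{ij}=\sqrt{a_ia_j'/h}\;E_{ij}.
$$

Initially $\phi(Y)=0$. At time $t^*$, (11) gives

$$
\mathbb E\phi(Y)\le h\,\mathbb E\|E_{t^*}\|^2\le8P. \tag{14}
$$

Divide each step into four stages. First age and perturb the rows, one at a time. Then do the same for the columns. Then perform the births, and finally subtract the message.

The activation is supported on $rT$ rows together with $rT$ columns, and the reconstruction has rank at most $RT$. So $\operatorname{rank}Y\le3RT$ throughout.

**Aging.** Raising the age of row $i$ from $a$ to $a+1$, together with its perturbation, is the operation of Lemma C.1 with $\gamma=1/a$. The new vector is independent of the current $Y$.

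All ages are at most $h$, so $\gamma\|z\|^2$ is at most the squared norm of row $i$ of $E_{t-1}$. The analogous bound holds for columns, because row perturbations touch only auxiliary columns.

Up to time $t^*$, the terms $\ln(1+\gamma)$ sum to

$$
2r\sum_{a=1}^{t^*}\ln\min(a,h)\ge2r(t^*\ln h-h)\ge2P\ln h-4P,
$$

where we used $h^h/h!\le e^h$.

The values of $\gamma$ sum to at most $2P(1+\ln T)$, and $6RT/d+1/\Lambda\le2/(1+\ln T)$. The corresponding losses in Lemma C.1 total at most $4P$. By (13), the terms $\gamma\|z\|^2/\Lambda$ total at most $2rT\le4P$ in expectation.

Aging therefore gains at least $2P\ln h-12P$ in expectation.

**Births.** Just before the births at step $t$, the new rows and columns of $Y$ are zero. Let $Y_0$ be the rest of $Y$. After the births, up to a permutation,

$$
Y^+=\begin{pmatrix}Y_0&Z_1\\Z_2&S\end{pmatrix},\qquad S=Hh^{-1/2}I_r+Z_3.
$$

The potential cannot decrease, since $Y_0$ is a submatrix of $Y^+$.

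Let $K^2=2rT\Lambda\ln\Lambda$. On the event $\|E_{t-1}\|\le K$, the matrices $Y_0,Z_1,Z_2,Z_3$ are bounded independently of $H$ and of the protocol. Moreover,

$$
\begin{pmatrix}I&-Z_1S^{-1}\\0&I\end{pmatrix}Y^+\begin{pmatrix}I&0\\-S^{-1}Z_2&I\end{pmatrix}
=\begin{pmatrix}Y_0-Z_1S^{-1}Z_2&0\\0&S\end{pmatrix}.
$$

As $H\to\infty$, the outer factors tend uniformly to the identity. So $r$ singular values of $Y^+$ tend to infinity and the others tend to those of $Y_0$, uniformly on this event. Fix $H$, independently of the protocol, so that the gain on the event is at least $r\ln\Lambda-r/2$.

By (13) and Markov's inequality, the event fails with probability at most $1/(2\ln\Lambda)$. The expected gain per step is thus at least $r\ln\Lambda-r$. Births gain at least $P\ln\Lambda-P$ in total.

**Messages.** Scaling rows and columns does not increase rank. By (11), the messages lower the potential by at most $(R/r)P\ln\Lambda$ in total.

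**Conclusion.** Combine these estimates with (14) and divide by $P$:

$$
21\ \ge\ 2\ln h-(R/r-1)\ln\Lambda\ \ge\ 2\ln T-(R/r+1)\ln\Lambda\ =\ 11(R/r+1)\ \ge\ 22.
$$

This contradiction shows that (13) fails for every protocol. Averaging the definition of the competitive ratio over the hard sequence and using (12) gives $\kappa\ge\Lambda/(1+2\ln T)$. ∎

## D Error Analysis for the Greedy Rule

We prove Proposition 4.2, keeping the notation $E_t=A_t-\tilde A_t$ and $N_t=A_t-B_t$.

**Upper bound for $R=r$.** The increment $B_t-B_{t-1}$ is a permissible message. So

$$
\|E_t\|\le\|E_{t-1}\|+\|N_t\|+\|N_{t-1}\|.
$$

Hence $\|E_t\|^2\le4(\sum_s\|N_s\|)^2\le4T\,\mathrm{OPT}$ at every step.

**Upper bound for $R>r$.** Let $\eta=(R-r)/(R+r)$ and $F_t=B_t-\tilde A_t$. At step $t$, put $Y=F_{t-1}+N_t$ and $D=F_{t-1}-F_t$. Then $E_t=Y-D$ and $\operatorname{rank}D\le R+r$.

Comparing with the message $B_t-B_{t-1}+[Y]_{R-r}$ gives

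$$
\|Y-D\|^2\le\|Y\|^2-\|[Y]_{R-r}\|^2\le\|Y\|^2-\eta\|[Y]_{R+r}\|^2.
$$

In particular, $\|D\|^2\le2\langle Y,D\rangle\le2\|[Y]_{R+r}\|\,\|D\|$. Therefore

$$
\begin{aligned}
\|F_t\|^2-\|F_{t-1}\|^2&=\|Y-D\|^2-\|Y\|^2+2\langle N_t,D\rangle\\
&\le-\tfrac\eta4\|D\|^2+2\|N_t\|\|D\|\le\tfrac4\eta\|N_t\|^2.
\end{aligned}
$$

So $\|F_t\|^2\le4\,\mathrm{OPT}/\eta$. Since $E_t=F_t+N_t$, the total error is at most $(8T/\eta+2)\,\mathrm{OPT}$.

**Lower bound for $R=r$.** Take diagonal matrices with $A_0=0$ and entries indexed by $0,\dots,T$, each repeated $r$ times. Entry 0 equals 1 from time 1 onward. Entry $i\ge1$ equals 0 before time $i$, equals $i-1$ at time $i$, and equals $i+1$ afterward.

By induction, the residual at time $t$ has value $t$ in entry $t-1$, value $t-1$ in entry $t$, and is zero elsewhere. The greedy rule sends entry $t-1$ and incurs error $r(t-1)^2$.

The comparator ignores entry 0 and sets entry $t$ to $t+1$ at time $t$. It incurs error $5r$ per step. The ratio is at least $(T-1)(2T-1)/30\ge(T-1)^2/15$.

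**Lower bound for $R>r$.** Again take diagonal matrices with $A_0=0$. Let $R$ entries equal 2 at odd times and 0 at even times. At each step, $r$ new entries change permanently from 0 to 1.

The greedy rule always sends the $R$ oscillating entries, so its total error is $rT(T+1)/2$. The comparator sends only the permanent changes, with total error $4R\lceil T/2\rceil\le2R(T+1)$. The ratio is at least $rT/(4R)$. ∎
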